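\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{criterion}{Criterion}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\first}{\operatorname{first}}

\title{\textbf{Decentralized Supervisory Switching Control\\ with Quasi-Polynomial Gain}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider supervisory switching control of a partially-observed linear plant by $k$ stations that cannot communicate.
The plant is one of $N$ known models, each paired with a stabilizing decentralized controller, and $\gamma$ bounds the system matrices and the $\mathcal H_\infty$ norms of the matched loops.
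The coupling is arbitrary and the models need not be distinguishable, so the stations may never identify the plant or agree on a controller.
Given a common clock and a known noise level during exploration, we construct local supervisors that probe for $O(\gamma\log\gamma\,\log N\log 2k)$ steps and then commit to periodic schedules of the candidate controllers.
The resulting loop is exponentially stable with $L_2$-gain $\gamma^{O(\log N\log 2k)}$, free of the system dimensions, and the exploration transient has one more factor $\log\gamma$ in its exponent.
This quasi-polynomial gain is optimal up to the constant in the exponent when $\gamma$ is large and $\log^4N\lesssim k\le 2^{\min\{\gamma,\sqrt N\}}$.
In that range, every decentralized policy has worst-case gain $\gamma^{\Omega(\log N\log k)}$, however long it explores.
\end{abstract}

\section{Introduction}
This paper quantifies what is lost when the supervisor of a switching controller is replaced by local supervisors that cannot talk to each other.
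In \textit{supervisory switching control}, an uncertain plant is described by $N$ candidate models, a controller is designed for each, and a high-level logic decides from data which controller to use~\cite{morse,hespanha,anderson}.
That logic sees every measurement and switches every actuator at once.
Yet large systems such as power networks are run by separate stations, each with its own sensors and actuators.

A quantitative theory of the central supervisor has emerged recently.
Finite gain bounds are known for fully-observed plants~\cite{rantzer,li}, and black-box control is known to require transients exponential in the dimension~\cite{chen}.
For partially-observed plants, Sun and Jadbabaie~\cite{sun1} use a bandit algorithm to find the matching controller in $O(N\log^2N)$ steps, with a transient bound exponential in $N$.
They later reduce the time to $O(\alpha\,\mathrm{polylog}\,N)$, where $\alpha\le N$ is the independence number of a graph of admissible cross-model tests~\cite{sun2}.
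Both analyses assume that the models are separated in their Markov parameters, and both work by identifying the plant.

Identification is the wrong goal for a local station, since the feature that distinguishes two models may lie downstream and never reach its sensors.
The decentralized literature has mostly dealt with this by adding structure.
Classical adaptive schemes need weak or matched interconnections~\cite{ioannou,gavel}.
The switching schemes of Aghdam and Davison, which are closest to our setting, use a weak link between the stations or a hierarchical plant~\cite{aghdam1,aghdam2}.
Recent gain and stability bounds for uncertain networks let neighbors exchange data~\cite{renganathan,yu}.
On the negative side, learning without communication can incur linear regret~\cite{asghari}, and design from local model information carries a price~\cite{langbort,farokhi}.
We are not aware of a result that determines how the best achievable gain scales with the numbers of models and stations under arbitrary coupling.

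\paragraph{Contributions.}
We assume that the plant is exactly one of the $N$ models, that the $k$ stations share a clock, and that the noise level during exploration is known.
With $\gamma$ a bound on the matched loops (Assumption~\ref{as:gain}), Algorithm~\ref{alg:main} stabilizes the plant with $L_2$-gain $\gamma^{O(\log N\log 2k)}$ after probing for $O(\gamma\log\gamma\,\log N\log 2k)$ steps (Theorem~\ref{thm:upper}).
It needs no communication, no separation between models, and no observability margin.

The algorithm rests on two criteria.
The first uses probes that encode what a station knows, so that knowledge spreads wherever physical influence does.
The second lets each station pick the first model it has not ruled out, in an order common to all.
The stations still disagree, but along any path of influence the choice changes only $O(\log N\log 2k)$ times, and each change costs a fixed power of $\gamma$.

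We then prove that this rate belongs to the problem.
For large $\gamma$ and $\log^4N\lesssim k\le2^{\min\{\gamma,\sqrt N\}}$, there are collections on which every decentralized policy has gain $\gamma^{\Omega(\log N\log k)}$ (Theorem~\ref{thm:lower}).
This covers nonlinear policies that do not use the candidate controllers at all, and randomized policies in mean square.

Several ingredients are borrowed.
Signalling through the plant is classical in decentralized control of known systems~\cite{corfmat,andersonmoore}, as are nested information patterns and their incidence algebras~\cite{hochu,shah}.
Choosing the first element of a set in a common random order is Broder's min-hash~\cite{broder}, and our probes use Bang's sign argument~\cite{bang}.
The form of our guarantee follows~\cite{sun1}.

\section{Problem Settings}
There are $N\ge2$ known models $(C_i,A_i,B_i)$, and the plant has an unknown index $i_\star$.
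Model $i$ evolves as
\[
x_{t+1}=A_ix_t+B_i\bar u_t+w_t,\qquad y_t=C_ix_t+\eta_t,\qquad x_0=0 .
\]
We write $\xi_t=(w_t,\eta_t)$ for the disturbance.
The input $\bar u_t=(\bar u_t^1,\dots,\bar u^k_t)$ and the output $y_t=(y_t^1,\dots,y_t^k)$ are divided among $k\ge1$ stations.
In a \textit{decentralized policy}, $\bar u_t^a$ is a function of $t$ and $y^a_0,\dots,y^a_t$ only.
These functions may be designed jointly, offline, from the whole collection of models.

Model $i$ comes with a candidate controller $K_i=\mathrm{diag}(K_i^1,\dots,K_i^k)$, and we set $A_{[i]}=A_i+B_iK_iC_i$.

\begin{assumption}\label{as:gain}
For a known $\gamma\ge2$ and every $i$, the matrices $A_i,B_i,C_i,K_i$ have operator norm at most $\gamma$, the matrix $A_{[i]}$ is Schur stable, and $\sup_{|z|=1}\norm{(zI-A_{[i]})^{-1}}\le\gamma$.
\end{assumption}

Static candidates lose no generality.
A local dynamic controller becomes a static gain once its state is appended to the plant as a register that its station reads and writes.
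Thus every finite collection of plants without unstable decentralized fixed modes~\cite{wang} satisfies Assumption~\ref{as:gain} for some $\gamma$.
Nothing is assumed about mismatched loops, or about loops in which stations use different indices.

Our algorithm explores until a time $T_0$ specified below.
We need to know the scale of the noise up to that time; later disturbances are arbitrary.

\begin{assumption}\label{as:noise}
For a known $\sigma>0$, one of the following holds.
\begin{itemize}
\item[(a)] The disturbances are arbitrary subject to $\sum_{t<T_0}\norm{\xi_t}^2\le\sigma^2$.
\item[(b)] The $\xi_t$, $t<T_0$, are independent centered Gaussians with covariance at most $\sigma_0^2I$, and $\sigma=\sigma_0\sqrt{2\ln(NkT_0/\delta)}$ for a failure probability $\delta\in(0,1)$.
\end{itemize}
\end{assumption}

\paragraph{Notations.}
We use $\norm\cdot$ for Euclidean and operator norms, $\log$ for the base-two logarithm, and $[N]=\{1,\dots,N\}$.
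Constants in $O$, $\Omega$, $\Theta$ and $\lesssim$ are universal.
A \textit{node} is a pair $v=(a,t)$ of a station and a time, and $y_v=y^a_t$.
For a matrix $X$ with blocks $X[v,v']$ indexed by nodes, $X|_U$ is the principal submatrix on a set $U$ of nodes.
For an order $\pi$ of $[N]$, $\first_\pi(S)$ is the earliest element of $S$.

\section{Algorithm Design and Evaluation Criteria}
Each station keeps a set of models that it considers possible, which we call its \textit{cell}.
At every step it shrinks the cell using its new measurement (Criterion~\ref{cr:elim}), applies a controller chosen from an earlier cell (Criterion~\ref{cr:select}), and adds a probe that encodes the current cell.
The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
D=8\lceil\log2N\rceil\lceil\log2k\rceil,\qquad \Lambda=\gamma^{17D},\qquad \rho=1-\tfrac1{2\gamma},\\
R=\lceil\log(36\gamma\ln\gamma)\rceil,\qquad \tau=2^RD,\qquad \theta=\rho^\tau/(Nk\tau\Lambda).
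\end{gathered}
\end{equation}
There are two variants.
Variant 1 has $T_0=\tau$ and ends with a periodic schedule.
Variant 2 has $T_0=kN\tau$ and ends with one fixed controller per station.
The codebook $p$, the orders $\pi_h,\pi_*$ and the time $t_*$ in Algorithm~\ref{alg:main} are fixed offline, as described next.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State Set $S_{-1}=[N]$.
\For{$t=0,1,2,\dots$}
\If{$t<T_0$} compute $S_t$ from $S_{t-1}$ and $y_t^a$ by Criterion~\ref{cr:elim}, and set $u_t^a=p_{(a,t),S_t}$.
\Else{} set $u_t^a=0$.
\EndIf
\If{$t<D$} set $j=1$.
\ElsIf{$h\le t<2h$ for some $h\in\{D,2D,4D,\dots,\tau/2\}$} set $j=\first_{\pi_h}(S_{t-h})$.
\ElsIf{Variant 1 is used, or $t<T_0$} set $j=\first_{\pi_\tau}(S_{t\bmod\tau})$.
\Else{} set $j=\first_{\pi_*}(S_{t_*})$.
\EndIf
\State Apply $\bar u^a_t=K_j^ay_t^a+u_t^a$.
\EndFor
\end{algorithmic}
\caption{Local supervisor at station $a$}\label{alg:main}
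\end{algorithm}

The design has to overcome two difficulties that a central supervisor does not face.
\begin{itemize}
\item A station cannot test a model in isolation, because its measurements depend on decisions made elsewhere from data it does not have.
\item The final loop generally combines pieces of different candidate controllers. No candidate was designed for such a mixture.
\end{itemize}

\subsection{Criterion 1: Model Elimination}\label{sec:elim}
We resolve the first difficulty by computing in advance what every station will know under every model.
For each node $v=(a,t)$ with $t<T_0$, we construct a partition $\Pi_v$ of $[N]$ that refines $\Pi_{(a,t-1)}$, starting from the trivial partition at $t=-1$.
Let $S_v(i)$ be the cell of $\Pi_v$ that contains $i$.
The codebook $p=(p_{v,S})$ has one input vector for each node $v$ and each cell $S\in\Pi_v$.

The \textit{intended loop} of model $i$ is the result of running Algorithm~\ref{alg:main} on that model with the cell at each node $v$ forced to be $S_v(i)$.
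It is a deterministic linear time-varying system, whose state transition matrix we denote by $\Psi_i(t,s)$.
For $v=(a,t)$ and $v'=(a',s)$, let $H_i[v,v']$ be its response from the probe at $v'$ to the measurement at $v$.
This is the $(a,a')$ block of $C_i\Psi_i(t,s+1)B_i$ if $s<t$, and zero otherwise.
Without noise, the measurement at $v$ is
\[
L_v^ip:=\sum_{v'}H_i[v,v']\,p_{v',S_{v'}(i)} .
\]
The linear map $L^i_v$ depends only on the partitions before time $t$, so we can proceed by induction on $t$.
Join two models in the same cell of $\Pi_{(a,t-1)}$ when $\norm{L^i_v-L_v^j}\le\theta$, and let $\Pi_v$ consist of the connected components.

\begin{criterion}\label{cr:elim}
At node $v=(a,t)$, find $j\in S_{t-1}$ minimizing $\norm{y_v-L_v^jp}$, and set $S_t=S_v(j)$.
\end{criterion}

If $j\in S_v(i)$, then $\norm{L^i_v-L^j_v}\le N\theta$ by the triangle inequality.
Restricting this difference to the coordinates $p_{v',S_{v'}(i)}$ and $p_{v',S_{v'}(j)}$ gives, for every node $v'$,
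\begin{equation}\label{eq:cons}
\begin{aligned}
\norm{H_i[v,v']-H_j[v,v']}&\le N\theta &&\text{if } j\in S_{v'}(i),\\
\norm{H_i[v,v']},\ \norm{H_j[v,v']}&\le N\theta &&\text{if } j\notin S_{v'}(i).
\end{aligned}
\end{equation}
The second line is the purpose of the codebook.
It says that if $v'$ has a non-negligible influence on $v$, then $S_v(i)\subseteq S_{v'}(i)$.
A node thus inherits the knowledge of all nodes that influence it, even if it hears them through one scalar measurement.

The next result, proved in Appendix~\ref{app:elim}, shows that the real loop follows the intended one.
Its hypothesis will be verified in the proof of Theorem~\ref{thm:upper}.

\begin{proposition}\label{pr:elim}
Suppose Assumption~\ref{as:gain} holds and $\norm{\Psi_i(t,s)}\le\Lambda^{R+3}$ for all $i$ and $0\le s\le t\le T_0$.
Then there is a codebook with $\norm p\le\Lambda^{R+11}\sigma$ for which Criterion~\ref{cr:elim} returns $S_v(i_\star)$ at every node $v$ before time $T_0$.
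This holds surely under Assumption~\ref{as:noise}(a), and with probability at least $1-\delta$ under Assumption~\ref{as:noise}(b).
\end{proposition}

\subsection{Criterion 2: Controller Selection}
We now turn to the second difficulty.
A \textit{window} is a set $W$ of at most $\tau$ consecutive times in $[0,T_0)$.
Consider any model $i$ and any chain $S_{v_1}(i)\supseteq\dots\supseteq S_{v_m}(i)$ of cells at nodes in $[k]\times W$, and count the distinct values of $\first_\pi$ along the chain.
The \textit{depth} of the order $\pi$ on $W$ is the largest such count.

\begin{criterion}\label{cr:select}
Given a window $W$, fix an order $\pi$ of depth at most $D$ on $W$.
To \textit{replay} $W$, each station runs through its cells from $W$ in sequence, and applies the controller indexed by the first element of each.
\end{criterion}

If a node selects $j$, then $j$ also lies in the cell of each node that influences it.
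So the part of the plant that matters to this node behaves like model $j$, and $K_j$ is a good controller for that part.
Upstream nodes may have selected other indices, but their signals act as a bounded disturbance.
The depth limits how often this amplification is repeated.
Appendix~\ref{app:select} makes the argument precise.

\begin{proposition}\label{pr:select}
Suppose Assumption~\ref{as:gain} holds, and let $W$ be a window of length $h$.
\begin{itemize}
\item[(a)] A uniformly random order has depth at most $D$ on $W$ with probability at least $2/3$.
\item[(b)] For any order of depth at most $D$ and any $i$, let $\Psi^*$ be the transition matrix of model $i$ when $W$ is replayed with the cells $S_v(i)$. Then $\norm{\Psi^*(t,s)}\le\Lambda\rho^{t-s}$ for $0\le s\le t\le h$.
\end{itemize}
\end{proposition}

In Algorithm~\ref{alg:main}, $\pi_h$ is such an order for the window $[0,h)$.
It is chosen after the partitions on $[0,h)$ are constructed and is used only from time $h$ onward, so the construction is not circular.
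For Variant 2, note that each station's partition changes at most $N-1$ times.
One of the $kN$ blocks $[n\tau,(n+1)\tau)$ in $[0,T_0)$ therefore contains no change at any station.
We let $t_*$ be the start of such a block and $\pi_*$ an order of depth at most $D$ on it.

\section{Main Result}
Combining the two criteria gives our upper bound.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:gain} and~\ref{as:noise}, Algorithm~\ref{alg:main} has the following properties, surely in case (a) and with probability at least $1-\delta$ in case (b).
\begin{itemize}
\item From time $T_0$ on, there is no probing and the closed loop is linear and exponentially stable.
In Variant 1, $T_0=\tau=O(\gamma\log\gamma\,\log N\log2k)$ and each station follows a $\tau$-periodic schedule of its candidates.
In Variant 2, $T_0=kN\tau$ and each station keeps a single candidate.
\item For every $T>T_0$ and all disturbances from time $T_0$ on,
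\[
\sum_{t=1}^T\norm{x_t}^2\le C_0\Big(\sigma^2+\sum_{t<T_0}\norm{\xi_t}^2\Big)+C_1\sum_{t=T_0}^{T-1}\norm{\xi_t}^2,
\]
where $C_1=\gamma^{O(\log N\log2k)}$ and $C_0=\gamma^{O(\log\gamma\,\log N\log2k)}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Each episode $[h,2h)$ replays the window $[0,h)$, so it amplifies the state by at most $\Lambda$.
There are only $R=O(\log\gamma)$ such episodes, which bounds the transient and lets Proposition~\ref{pr:elim} apply.
Afterwards, each replay of length $\tau$ halves the state, because $\Lambda\rho^\tau\le1/2$.
The details are in Appendix~\ref{app:upper}.
\end{proof}

For fixed $\gamma$, both constants are $\exp(O(\log N\log 2k))$.
They are polynomial in $N$ for a fixed number of stations, and polynomial in $k$ for a fixed number of models.
It is natural to hope for a bound that is polynomial in both.
The next theorem rules this out once $\gamma$ is at least logarithmic in $k$.

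\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property.
For $\gamma\ge C$, $N\ge9$ and $k\ge C\log^4N$, there is a collection of $N$ models satisfying Assumption~\ref{as:gain}, with $k$ stations that each measure one of $k$ scalar states, such that the following holds.
Suppose that a decentralized policy, for some finite $T_0$, $\beta$ and $C_1$, guarantees
\begin{equation}\label{eq:guar}
\sum_{t=1}^T\norm{x_t}^2\le\beta+C_1\sum_{t=T_0}^{T-1}\norm{\xi_t}^2
\end{equation}
for every model, every $T>T_0$ and every disturbance that vanishes before $T_0$. Then
\[
C_1\ge\gamma^{\,c\,\log N\cdot\min\{\log k,\ \gamma,\ \sqrt N\}} .
\]
The same holds for policies with private or shared randomness, with an expectation on the left of~\eqref{eq:guar}.
\end{theorem}

\begin{proof}[Proof sketch]
The models are subnetworks of one layered network, in which the stations can only redistribute their states among outgoing edges.
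Each model deletes some edges, and its controller sends everything into a deleted edge.
A station cannot tell which edge that is.
Hence the sum of the states in a layer of the full network is multiplied by a fixed factor at each step, whatever the policy does.
Section~\ref{sec:example} shows this mechanism in a simple case.
Appendix~\ref{app:lower} fits $\Omega(\log N\log k)$ layers into $k$ stations, in the range of the corollary below.
\end{proof}

Theorem~\ref{thm:upper} implies~\eqref{eq:guar} with $\beta=C_0\sigma^2$, so the two results concern the same quantity.

\begin{corollary}
Let $\gamma\ge C$, $N\ge9$ and $C\log^4N\le k\le2^{\min\{\gamma,\sqrt N\}}$.
Over collections satisfying Assumption~\ref{as:gain}, the worst-case value of the best constant $C_1$ in~\eqref{eq:guar} is $\gamma^{\Theta(\log N\log k)}$.
\end{corollary}

Merging all stations into one and applying Theorem~\ref{thm:upper} gives $C_1=\gamma^{O(\log N)}$.
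The factor $\log k$ in the exponent is therefore the price of decentralization.
For example, with $k=N$ large and $\gamma=\log N$, the optimal gain is superpolynomial in the number of models, the number of stations and the state dimension together.

\begin{remark}
For one station and fixed $\gamma$, Theorem~\ref{thm:upper} stabilizes the plant after $O(\log N)$ steps with a transient polynomial in $N$, without the separation assumed in~\cite{sun1,sun2}.
The guarantees differ in two other respects.
Our probes must be large compared with the noise; their cost is included in $C_0$.
Also, we do not promise to find the matching controller, which is impossible under our assumptions.
\end{remark}

\section{An Illustrative Example}\label{sec:example}
Take one station for each nonempty set $S\subseteq[N]$, with a scalar state $x(S)$ that it measures.
If $|S|\ge2$, the station has an edge to $S\setminus\{j\}$ and an input $\bar u_j$ for each $j\in S$.
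The flow on that edge is
\[
f_{S,j}=\bar u_j+\frac1{|S|}\Big(x(S)-\sum_{l\in S}\bar u_l\Big),
\]
so the outgoing flows add up to $x(S)$.
The next state of a station is $\gamma/\sqrt N$ times its total inflow, plus a disturbance.
Model $i$ keeps only the edges between sets that contain $i$.
Its controller sets $\bar u_i=x(S)$ and all other inputs to zero.
This sends the whole flow into a deleted edge, so $A_{[i]}=0$ and Assumption~\ref{as:gain} holds.

Now apply an impulse $\lambda$ at the station $[N]$.
The network upstream of station $S$ is the same for all models $i\in S$, and hence so are the signals at $S$.
These common signals obey the equations of the network with no edge deleted.
After $N-1$ steps, the values at the singletons therefore add up to $(\gamma/\sqrt N)^{N-1}\lambda$.
Under any policy, some model $i$ has $|x(\{i\})|\ge(\gamma/\sqrt N)^{N-1}\lambda/N$.
No amount of earlier probing changes this conclusion.

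\section{Conclusion}
For a plant drawn from a known finite collection, stations that never identify the plant or agree on a controller can still stabilize it with quasi-polynomial gain.
In the range of parameters given above, no decentralized policy does better, up to the constant in the exponent.

Three questions remain open here.
The first is whether the factor $\log k$ is needed when $\gamma$ is a constant, since our lower bound saturates at $\log k\approx\gamma$.
The second is whether the extra factor $\log\gamma$ in the exponent of $C_0$ can be removed.
The third is whether a quasi-polynomial gain survives when the noise level is unknown or the plant is only close to a candidate model.

\appendix
\section{Mathematical Preliminaries}
From~\eqref{eq:par} we have $D\ge16$ and $36\gamma D\ln\gamma\le\tau\le72\gamma D\ln\gamma$.
Since $e^{-1/\gamma}\le\rho\le e^{-1/(2\gamma)}$, it follows that
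\begin{equation}\label{eq:num}
N,k,\tau\le\gamma^D,\qquad T_0\le\gamma^{3D},\qquad \Lambda\rho^\tau\le\tfrac12,\qquad\rho^{-\tau}\le\Lambda^5 .
\end{equation}

\begin{lemma}\label{lem:weight}
The convolution $\mathcal G_i$ with coefficients $\rho^{-n}A_{[i]}^{n-1}$, $n\ge1$, has $\ell_2$-norm at most $2\gamma$.
\end{lemma}
\begin{proof}
Every $z$ with $\rho\le|z|\le1$ is within $1/(2\gamma)$ of the unit circle.
A Neumann series gives $\norm{(zI-A_{[i]})^{-1}}\le2\gamma$ there.
So the spectral radius of $A_{[i]}$ is less than $\rho$, and the symbol $(\rho zI-A_{[i]})^{-1}$ of $\mathcal G_i$ is bounded by $2\gamma$ for $|z|=1$.
\end{proof}

Consider matrices indexed by a finite set of nodes.
Call $X$ \textit{strictly causal} if $X[(a,t),(a',s)]=0$ whenever $s\ge t$.
For such $X$ and block-diagonal $\Delta$, define the closed-loop map
\[
F(X,\Delta)=(I-X\Delta)^{-1}X=\sum_{n\ge0}(X\Delta)^nX .
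\]
The sum is finite. We have $(I-X\Delta)^{-1}=I+F(X,\Delta)\Delta$ and $(I-\Delta X)^{-1}=I+\Delta F(X,\Delta)$.

\begin{lemma}\label{lem:F}
Let $X,X'$ be strictly causal and $\Delta,\Delta'$ block diagonal.
\begin{itemize}
\item[(a)] $F(F(X,\Delta),\Delta')=F(X,\Delta+\Delta')$.
\item[(b)] If every path of nonzero blocks of $X$ that starts and ends in $U$ stays in $U$, then $F(X,\Delta)|_U=F(X|_U,\Delta|_U)$.
\item[(c)] If $\norm\Delta\le2\gamma$, $\norm{F(X,\Delta)}\le\mu$ with $\mu\ge1$, and $\norm{X'-X}\le1/(24\gamma^2\mu)$, then $\norm{F(X',\Delta)}\le2\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $I-F(X,\Delta)\Delta'=(I-X\Delta)^{-1}(I-X(\Delta+\Delta'))$.
Part (b) follows by expanding the series as a sum over paths.
For (c), write $F=F(X,\Delta)$ and $F'=F(X',\Delta)$.
Then $F'-F=(I+F'\Delta)(X'-X)(I+\Delta F)$ and $\norm{I+\Delta F}\le3\gamma\mu$.
Hence $\norm{F'}\le\mu+(1+2\gamma\norm{F'})/(8\gamma)$, which gives $\norm{F'}\le2\mu$.
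\end{proof}

\begin{lemma}[Bang~\cite{bang}]\label{lem:bang}
For unit vectors $e_1,\dots,e_m$, there is a vector $q$ with $\norm q\le m$ and $|\inner{e_r}q|\ge1$ for all $r$.
\end{lemma}
\begin{proof}
Choose signs $s_r$ that maximize the norm of $q=\sum_rs_re_r$.
Then $\norm{q-2s_re_r}^2\le\norm q^2$, which says $s_r\inner{e_r}q\ge1$.
\end{proof}

\section{Proof of Proposition~\ref{pr:elim}}\label{app:elim}
Set $\mu=\Lambda^{R+4}$.
Call $(v,i,j)$ \textit{critical} if, for $v=(a,t)$, the models $i$ and $j$ share a cell of $\Pi_{(a,t-1)}$ but not of $\Pi_v$.
In that case $\norm{L^i_v-L^j_v}>\theta$.
There are at most $N^2kT_0\le\gamma^{6D}$ critical triples.
Apply Lemma~\ref{lem:bang} to top right singular vectors of the maps $L^i_v-L_v^j$, one for each critical triple, and put $p=(2\mu\sigma/\theta)q$.
Then
\[
\norm{(L^i_v-L_v^j)p}>2\mu\sigma\quad\text{for every critical triple.}
\]
By~\eqref{eq:num}, $1/\theta\le\gamma^{3D}\Lambda^6$, so $\norm p\le\Lambda^{R+11}\sigma$.

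Let $i=i_\star$, and let $K(s)$ be the gain applied at time $s$ in the intended loop of $i$.
In that loop, $y_v=L^i_vp+n_v$, where $n_{(a,t)}$ is the $a$th block of
\[
\eta_t+C_i\sum_{s<t}\Psi_i(t,s+1)\big(w_s+B_iK(s)\eta_s\big).
\]
This is a deterministic linear function of $(\xi_s)_{s<T_0}$, with norm at most $1+2\gamma^3\sqrt{T_0}\,\Lambda^{R+3}\le\mu$.

Suppose all cells before time $t$ were computed correctly.
Then the real and intended measurements agree up to and including time $t$.
An error at $v=(a,t)$ requires a critical triple $(v,i,j)$ with $\norm{n_v-d}\le\norm{n_v}$, where $d=(L^j_v-L^i_v)p$.
This implies
\begin{equation}\label{eq:bad}
\inner{n_v}{d/\norm d}\ge\norm d/2>\mu\sigma .
\end{equation}
Under Assumption~\ref{as:noise}(a), this is impossible.
Under Assumption~\ref{as:noise}(b), the left side is a centered Gaussian with variance at most $\mu^2\sigma_0^2$, so~\eqref{eq:bad} has probability at most $\delta/(NkT_0)$.
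A union bound over $(v,j)$ and induction on $t$ complete the proof.\qed

\section{Proof of Proposition~\ref{pr:select}}\label{app:select}
\subsection*{Part (a): Existence of a shallow order}
Put $n=\lceil\log2N\rceil$ and $Z=7n\lceil\log2k\rceil$, so that $D\ge Z+n$.
Fix $i$.
Say that a cell $S$ has \textit{class} $r\in\{0,\dots,n-1\}$ if $2^r\le|S|<2^{r+1}$.
The cells $S_{(a,t)}(i)$, $t\in W$, of one station are nested.
Let $X_{a,r}$ and $Y_{a,r}$ be the largest and smallest of them in class $r$, when that class occurs.

Suppose some chain has more than $D$ distinct first elements.
For each class $r$ that it meets, let $a_r$ and $b_r$ be stations holding its largest and smallest member of that class.
All its members of class $r$ lie between $Y_r:=Y_{b_r,r}$ and $X_r:=X_{a_r,r}$, and $|Y_r|\ge|X_r|/2$.

As the sets shrink, their first elements move later in $\pi$.
Assign each distinct first element to the class in which it initially appears, and discard the last one in each class.
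An element remaining in class $r$ lies in $X_r$ and precedes all of $Y_r$.
At least $Z$ elements remain.
So there are classes $r_1\ge\dots\ge r_Z$ and elements $e_1,\dots,e_Z$, increasing in $\pi$, such that
\begin{equation}\label{eq:event}
e_m\in X_{r_m}\quad\text{and}\quad e_m\text{ precedes all of }Y_{r_m}\qquad(1\le m\le Z).
\end{equation}

Now fix the stations $a_r,b_r$ and the sequence $(r_m)$, and bound the probability that such elements exist.
Let $g_1$ be the first element of $X_{r_1}$, and let $g_m$ be the first element of $X_{r_m}$ after $g_{m-1}$.
Under~\eqref{eq:event}, induction shows that $g_m$ exists and is no later than $e_m$, so it precedes all of $Y_{r_m}$.
Reveal $\pi$ up to $g_{m-1}$, and suppose that no element of $Y_{r_m}$ has appeared.
Then $g_m$ is uniform among the unrevealed elements of $X_{r_m}$, and so it avoids $Y_{r_m}$ with probability at most $1/2$.
Hence~\eqref{eq:event} has probability at most $2^{-Z}$.

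There are at most $2^n$ choices of $i$ and $k^{2n}$ choices of stations.
The number of sequences $(r_m)$ is $\binom{Z+n-1}{n-1}\le(3/2)^Z3^{n-1}$.
Since $(3/4)^7<1/7$, the total failure probability is at most
\[
\tfrac13(6k^2)^n(3/4)^Z\le\tfrac13\big(6k^2\cdot7^{-\log2k}\big)^n\le\tfrac13 .
\]

\subsection*{Part (b): Gain of the replayed loop}
Fix $i$, and write $S_v=S_v(i)$.
All matrices are indexed by the nodes in $[k]\times W$.
As the plant is time-invariant, we may identify the times of the replay with those of $W$.

Let $P_j$ be the strictly causal matrix whose block from time $s$ to time $t>s$ is $\rho^{s-t}C_jA_j^{t-s-1}B_j$.
We use three kinds of block-diagonal gain matrices:
$K_j$ applies candidate $j$ at every node, $K^{(j)}$ holds the gains of the intended loop of model $j$ during $W$, and $K^*$ applies candidate $\first_\pi(S_v)$ at node $v$.
Each has norm at most $\gamma$.

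By Lemma~\ref{lem:weight}, $\norm{F(P_j,K_j)}\le2\gamma^3$.
The matrix $\Phi_j=F(P_j,K^{(j)})$ has blocks $\rho^{s-t}H_j[v,v']$.
So~\eqref{eq:cons} holds for the $\Phi$'s, with $\varepsilon=1/(k\tau\Lambda)$ in place of $N\theta$.
Note that a matrix whose blocks all have norm at most $\varepsilon$ has norm at most $1/\Lambda$.

\paragraph{Step 1: An exactly nested loop.}
Obtain $\widehat\Phi$ from $\Phi_i$ by zeroing every block $[v,v']$ with $S_v\not\subseteq S_{v'}$.
For such a block, choosing $j\in S_v\setminus S_{v'}$ in~\eqref{eq:cons} shows that its norm is at most $\varepsilon$.
Hence $\norm{\widehat\Phi-\Phi_i}\le1/\Lambda$.
Define $Q(K)=F(\widehat\Phi,K-K^{(i)})$ and $U_j=\{v:j\in S_v\}$.
We claim that
\begin{equation}\label{eq:local}
\norm{Q(K_j)|_{U_j}}\le4\gamma^3\qquad\text{for every }j\text{ with }U_j\neq\emptyset.
\end{equation}

The rows of $\widehat\Phi$ in $U_j$ vanish outside the columns in $U_j$.
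Let $\Phi'$ agree with $\widehat\Phi$ on these rows and with $\Phi_j$ on all other rows.
For $v\in U_j$, the block $(\Phi'-\Phi_j)[v,v']$ has norm at most $2\varepsilon$ if $v'\in U_j$, by the first line of~\eqref{eq:cons}.
It has norm at most $\varepsilon$ if $v'\notin U_j$, by the second line.
Thus $\norm{\Phi'-\Phi_j}\le2/\Lambda$.
Since $F(\Phi_j,K_j-K^{(j)})=F(P_j,K_j)$, Lemma~\ref{lem:F}(c) gives
\[
\norm{F(\Phi',K_j-K^{(j)})}\le4\gamma^3 .
\]
At a node in $U_j$, the station has had the same cells under $i$ and $j$ so far, so $K^{(j)}$ and $K^{(i)}$ agree on $U_j$.
By Lemma~\ref{lem:F}(b), the restrictions of $F(\Phi',K_j-K^{(j)})$ and $Q(K_j)$ to $U_j$ coincide.
This proves~\eqref{eq:local}.

\paragraph{Step 2: Levels.}
Let the \textit{level} of $v$ be the largest number of distinct first elements in a chain of cells whose smallest member is $S_v$.
It lies in $\{1,\dots,D\}$.
If $S_v\subseteq S_{v'}$, then the level of $v$ is at least that of $v'$.
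It is strictly larger if their first elements differ.
So $\widehat\Phi$, and with it every $Q(K)$, is block lower triangular with respect to the levels.
Moreover, a path of nonzero blocks of $\widehat\Phi$ between two nodes of level $d$ stays in one of the sets
\[
V_{d,j}=\{v:\ v\text{ has level }d\text{ and }\first_\pi(S_v)=j\}\subseteq U_j .
\]
On $V_{d,j}$ we have $K^*=K_j$, so Lemma~\ref{lem:F}(b) gives $Q(K^*)|_{V_{d,j}}=Q(K_j)|_{V_{d,j}}$.
The diagonal part of $Q(K^*)$ with respect to the levels is the direct sum of these restrictions.
By~\eqref{eq:local}, it has norm at most $4\gamma^3$.

Since $U_i$ contains all nodes, \eqref{eq:local} also gives $\norm{Q(K_i)}\le4\gamma^3$.
Put $\Delta=K^*-K_i$, $E=I-Q(K_i)\Delta$ and $b=1+8\gamma^4$.
By Lemma~\ref{lem:F}(a),
\[
Q(K^*)=E^{-1}Q(K_i),\qquad E^{-1}=I+Q(K^*)\Delta .
\]
Write $E=E_0+E_1$, with $E_0$ diagonal and $E_1$ strictly lower triangular with respect to the levels.
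Then $\norm{E_1}\le2\norm E\le2b$.
Also, $E_0^{-1}$ is the diagonal part of $E^{-1}$, so $\norm{E_0^{-1}}\le b$.
There are at most $D$ levels, and therefore
\[
E^{-1}=\sum_{n<D}(-E_0^{-1}E_1)^nE_0^{-1},\qquad
\norm{Q(K^*)}\le b^2\sum_{n<D}(2b^2)^n\le(2b^2)^D\le\gamma^{16D}.
\]
Finally, $F(P_i,K^*)=F(\Phi_i,K^*-K^{(i)})$ and $\norm{\Phi_i-\widehat\Phi}\le\gamma^{-17D}$.
Lemma~\ref{lem:F}(c) yields $\norm{F(P_i,K^*)}\le2\gamma^{16D}$.

\paragraph{Step 3: From outputs to states.}
Consider the free response $x_t=\Psi^*(t,s)x_s$ with $\norm{x_s}=1$.
It obeys $x_{t+1}=A_{[i]}x_t+B_i\Delta_ty_t$, where $y_t=C_ix_t$ and $\Delta_t$ is the time-$t$ block of $\Delta$.
Set $\tilde x_t=\rho^{s-t}x_t$, $\tilde y_t=\rho^{s-t}y_t$ and $\tilde x^0_t=\rho^{s-t}A_{[i]}^{t-s}x_s$, all taken to be zero before time $s$.
Lemma~\ref{lem:weight} gives $\norm{\tilde x^0}\le2\gamma$, and
\[
\tilde x=\tilde x^0+\mathcal G_iB_i\Delta\tilde y,\qquad \tilde y=C_i\tilde x^0+F(P_i,K_i)\Delta\tilde y .
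\]
The second equation gives $\tilde y=(I+F(P_i,K^*)\Delta)C_i\tilde x^0$, so $\norm{\tilde y}\le10\gamma^{16D+3}$.
The first then gives $\norm{\tilde x}\le2\gamma+40\gamma^{16D+6}\le\Lambda$.
In particular, $\norm{x_t}\le\Lambda\rho^{t-s}$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection*{Part 1: Stability}
Consider the intended loop of any model $i$.
Within $[0,D]$, transition matrices have norm at most $(\gamma+\gamma^3)^D\le\Lambda$.
Each of the next $R$ episodes $[h,2h)$ replays $[0,h)$, so the same bound holds within $[h,2h]$ by Proposition~\ref{pr:select}.

From time $\tau$ on, every block of $\tau$ steps replays a window of length $\tau$.
This includes the blocks after $T_0$ in Variant 2, because all cells are constant on $[t_*,t_*+\tau)$.
Transitions within such a block have norm at most $\Lambda$.
The transition across a whole block has norm at most $\Lambda\rho^\tau\le1/2$.
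Consequently,
\begin{equation}\label{eq:psi}
\norm{\Psi_i(t,s)}\le\Lambda^{R+3}\quad(0\le s\le t),\qquad
\norm{\Psi_i(t,s)}\le2\Lambda^2\,2^{-\lfloor(t-s)/\tau\rfloor}\quad(\tau\le s\le t).
\end{equation}
The first bound is the hypothesis of Proposition~\ref{pr:elim}.
So, surely or with probability at least $1-\delta$, the real loop is the intended loop of $i=i_\star$ for all time.
The second bound shows that it is exponentially stable.

\subsection*{Part 2: Gain}
On this event,
\[
x_t=\sum_{s<t}\Psi_i(t,s+1)d_s,\qquad d_s=w_s+B_iK(s)\eta_s+B_iu_s,\qquad\norm{d_s}\le2\gamma^2(\norm{\xi_s}+\norm{u_s}).
\]
The probes are distinct entries of $p$, so $\sum_s\norm{u_s}^2\le\norm p^2$.
Let $\xi^-$ and $\xi^+$ collect the disturbances on $[0,T_0)$ and $[T_0,T)$.

For $s\ge T_0$ we have $u_s=0$, and the second bound in~\eqref{eq:psi} is a convolution kernel with sum $4\tau\Lambda^2$.
By Young's inequality, these terms contribute at most $8\gamma^2\tau\Lambda^2\norm{\xi^+}\le\Lambda^3\norm{\xi^+}$ to the $\ell_2$-norm of the state.

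For $s<T_0$, factoring $\Psi_i$ at time $T_0$ gives
$\sum_{t>s}\norm{\Psi_i(t,s+1)}\le\Lambda^{R+3}(T_0+4\tau\Lambda^2)\le\Lambda^{R+6}$.
Also $\sum_{s<T_0}\norm{d_s}\le\Lambda(\norm{\xi^-}+\norm p)$.
Since $\norm p\le\Lambda^{R+11}\sigma$, these terms contribute at most $\Lambda^{R+18}(\norm{\xi^-}+\sigma)$.

Squaring gives the theorem with $C_0=3\Lambda^{2R+36}$ and $C_1=3\Lambda^6$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We take $C=2^{312}$ and make no attempt to optimize constants. Set
\[
n=\lfloor\log N\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac{\log k}{92},\ \gamma,\ \frac{\sqrt N}3\Big\}\Big\rfloor\ge1,\qquad r=\lfloor n/4\rfloor+1,\qquad L=mr .
\]
We construct $2^n$ models and fill out the collection with copies of one of them.

\subsection*{Part 1: A layered graph of sets}
Identify the models with the bottom vertices of a complete binary tree of depth $n$, and each vertex with the set of models below it.
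A \textit{pattern} is a subtree, rooted at any vertex, in which every vertex has zero or two children and every leaf is marked \textit{open} or \textit{closed}.
The \textit{set} of a pattern is the union of its open leaves.
Its \textit{shape} is the marked tree with the position of the root forgotten.
The number of shapes with at most $15m$ leaves is at most $\sum_{l\le15m}4^{l-1}2^l\le2^{45m}$.

We use two operations, breaking ties in a fixed way.
\begin{itemize}
\item \textit{Refine} a pattern whose set has size $s\ge2m$: while some open leaf contains more than $s/(2m)$ models, replace it by its two children, both open.
Each new leaf contains more than $s/(4m)$ models, so there are fewer than $4m$ of them. The set is unchanged.
\item \textit{Trim} a pattern with $l\le15m$ leaves: if $l\le11m$, do nothing.
Otherwise, descend from the root toward the child with more leaves until reaching a subtree with between $l/3$ and $2l/3$ leaves.
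Consider this subtree, and the pattern in which it is replaced by one closed leaf.
Both have at most $11m$ leaves, and their sets partition the original set. Keep the one with the larger set.
\end{itemize}

The graph has layers $0,\dots,L$, and the vertices of each layer are distinct patterns.
Layer $0$ has one vertex, obtained by refining the pattern whose only leaf is the top of the tree, marked open.
A vertex $v$ in layer $\ell-1$ has one outgoing edge for each open leaf $\alpha$.
The edge leads to the pattern in layer $\ell$ obtained by closing $\alpha$, followed by trimming and refining if $\ell\in\{m,2m,\dots,L-m\}$.
Layer $\ell$ consists of all patterns reached in this way.

Along any path, the $m$ closings after a refinement remove at most half of the set, and trimming removes at most half of the rest.
So every refinement is applied to a set of size at least $2^n/4^{r-1}\ge\sqrt{N/2}\ge2m$, as required.
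Every pattern has at most $15m$ leaves.
Writing $S(v)$ for the set of $v$, we have the following properties.
\begin{itemize}
\item[(G1)] Every $S(v)$ is nonempty. If the edge $\alpha$ leads from $v$ to $v'$, then $S(v')\subseteq S(v)\setminus\alpha$.
\item[(G2)] In a layer reached without trimming, in-degrees are at most $15m$, since an incoming edge is determined by the leaf to be reopened.
In the other $r-1$ layers, they are at most $(15m)^22^{45m}\le15m\cdot2^{50m}$.
Indeed, an incoming edge is determined by the shape of its source, the leaf $\alpha$, and the root of its source.
That root lies fewer than $15m$ steps above the new root.
\end{itemize}
Put $g_\ell=\gamma/\sqrt{15m}$ for layers of the first kind, and $g_\ell=2^{-25m}\gamma/\sqrt{15m}$ for the others.

\subsection*{Part 2: The models}
The \textit{label} of a vertex consists of its layer, the depth of its root, and its shape.
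There are at most $(L+1)(n+1)2^{45m}\le(n+1)^22^{46m}\le k$ labels.
Assign one station to each label, leaving any extra stations idle.
Each station measures one scalar state, so $C_i=I$.
A labelled station has one input coordinate for each open leaf of its shape.

Call $v$ \textit{live} in model $i$ if $i\in S(v)$.
The root of a live vertex is an ancestor of $i$ in the binary tree, so distinct live vertices have distinct labels.
In model $i$, we identify each live vertex with the station of its label.
By (G1), all predecessors of a live vertex are live.

A live vertex $v$ with $o$ outgoing edges places on the edge $\alpha$ the flow
\[
f_{v,\alpha}=\bar u_\alpha(v)+\frac1o\Big(x(v)-\sum_{\alpha'}\bar u_{\alpha'}(v)\Big).
\]
A live vertex $v$ in layer $\ell\ge1$ evolves as
\begin{equation}\label{eq:flow}
x_{t+1}(v)=g_\ell\sum_{\text{edges }e\text{ into }v}f_{e,t}+w_t(v).
\end{equation}
Every other station has $x_{t+1}=w_t$, and flows toward vertices that are not live are lost.
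The maps from states to flows and from inputs to flows have norm at most $1$.
By (G2), the map from flows to next states has norm at most $\gamma$.
So $\norm{A_i},\norm{B_i}\le\gamma$.

The controller $K_i$ sets $\bar u_\alpha(v)=x(v)$ when $v$ is live and $\alpha$ is its open leaf containing $i$.
It sets all other inputs to zero.
Then $f_{v,\alpha}=\bar u_\alpha(v)$ on every edge.
By (G1), the only edge out of $v$ that carries flow ends at a vertex that is not live.
Hence $A_{[i]}=0$ and $\norm{K_i}\le1$, and Assumption~\ref{as:gain} holds.

\subsection*{Part 3: A conservation law}
Fix a policy and a realization of its randomness.
Let the only disturbance be $w_{T_0}=\lambda>0$ at the vertex of layer $0$.

Consider the \textit{full network}, in which every vertex is live and runs its own copy of the policy of the station with its label.
By induction on the layer, the signals at $v$ in the full network equal those at $v$ in model $i$, for every $i\in S(v)$.
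Indeed, all predecessors of $v$ are live in model $i$, so~\eqref{eq:flow} is the same equation in both systems, and the same policy is applied to the same measurements.

In the full network no flow is lost, and the flows out of a vertex add up to its state.
Therefore, whatever the inputs,
\[
\sum_{v\text{ in layer }L}x_{T_0+L+1}(v)=\lambda\prod_{\ell=1}^Lg_\ell\ge\lambda\Big(\frac{2^{-25}\gamma}{\sqrt{15m}}\Big)^L\ge\lambda\,(2^{-27}\sqrt\gamma)^L,
\]
where the last step uses $m\le\gamma$.
Since $n+1\le4r\le4L$, layer $L$ has at most $2^{n+1}2^{45m}\le2^{49L}$ vertices.
One of them has a state of magnitude at least $\lambda(2^{-76}\sqrt\gamma)^L$.
By (G1), this vertex is live in some model.

So, for every realization of the randomness, the sum of $\norm{x_{T_0+L+1}}^2$ over the models is at least $\lambda^2(2^{-152}\gamma)^L$.
As $N\le2^{4L}$, some model has
\[
\mathbb E\norm{x_{T_0+L+1}}^2\ge\lambda^2(2^{-156}\gamma)^L\ge\lambda^2\gamma^{L/2}.
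\]
Comparing with~\eqref{eq:guar} and letting $\lambda\to\infty$ gives $C_1\ge\gamma^{L/2}$.
Finally, $r\ge\frac14\log N$ and $m\ge\frac1{184}\min\{\log k,\gamma,\sqrt N\}$, which proves the theorem.\qed

\end{document}
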